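\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[sc,center,compact]{titlesec}
\newtheorem{theorem}{\normalfont\scshape Theorem}[section]
\newtheorem{corollary}{\normalfont\scshape Corollary}[section]
\newtheorem{lemma}{\normalfont\scshape Lemma}[section]
\newtheorem{condition}{\normalfont\scshape Assumption}
\newtheorem{remark}{\normalfont\scshape Remark}[section]
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal X}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\pf}[1]{\noindent\textsc{#1.}\ }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{\textsc{Simultaneous Bootstrap Inference\\ in the Presence of Bias}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bootstrap often reproduces the bias of an estimator only up to a random
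error. Cavaliere, Gon\c{c}alves, Nielsen, and Zanelli (2024) showed that this
error invalidates the usual interval for a scalar parameter. We ask what it
does to a simultaneous confidence band, and find that the conclusion is
reversed. Unless a few coordinates dominate the bias, the error averages out
and acts as additional bootstrap noise. The uncorrected band is then
conservative, even if the bias diverges. Asymptotically exact coverage is
obtained by \emph{reducing} the bootstrap noise, whereas the scalar problem
calls for increasing it. We treat two examples. (i)~In kernel regression, the
same-bandwidth bootstrap, generally regarded as invalid, gives a valid band at
the MSE-optimal bandwidth and well beyond it. For the Epanechnikov kernel this
band is asymptotically at most 3.5\% wider than the oracle band, and deflation
followed by prepivoting makes it exact. (ii)~In ridge regression with many
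regressors we obtain exact bands although the bias cannot be estimated. For
orthogonal designs, no method attains the oracle width when the penalty exceeds
the threshold at which deflation breaks down.
\end{abstract}

\noindent\textsc{Keywords}: Asymptotic bias, bootstrap, confidence band,
Gaussian maxima, nonparametric regression, prepivoting, ridge regression.

\section{Introduction}

\textsc{Let} $T_n(x)$, $x\in\X_n$, be the standardized errors of a family of
biased estimators, and let $T_n^*(x)$ be their bootstrap versions. The index $x$
may be a point on a regression curve or the label of a coefficient. In many
problems
\begin{equation}\label{intro}
T_n\approx B_n+\xi_1,\qquad T_n^*\approx\hat B_n+\xi^*,\qquad
\hat B_n\approx B_n+\xi_2,
\end{equation}
where $B_n$ is the bias, $\hat B_n$ is the bias in the bootstrap world, and
$\xi_1,\xi_2,\xi^*$ are centered Gaussian with variances $1,\tau^2,s^2$. For the
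standard bootstrap, $\xi^*$ is an independent copy of $\xi_1$, so $s=1$.

Cavaliere, Gon\c{c}alves, Nielsen, and Zanelli (2024; henceforth CGNZ) study
(\ref{intro}) at a single $x$. There, $\xi_2$ makes the bootstrap distribution
random in the limit, and the bootstrap p-value has limiting cdf
$H(u)=\Phi(\Phi^{-1}(u)/m)$ with $m^2:=\Var(\xi_1-\xi_2)$. In kernel regression
$m\approx1.19$ for common kernels, so a nominal 95\% interval has coverage 90\%.
CGNZ repair this by the prepivoting of Beran (1987). In the Gaussian case the
repair is equivalent to raising $s$ from $1$ to $m$.

Our question is what $\xi_2$ does when the same bootstrap is used for
$\sup_x|T_n(x)|$, that is, for a confidence band. One might expect matters to
get worse. The argument of CGNZ depends on $B_n$ cancelling from the p-value,
and it does not cancel inside a supremum.

We show that matters get better. Suppose the coordinates are weakly dependent
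and the bias is not dominated by a few of them. Then the bootstrap distribution
of the supremum is asymptotically \emph{nonrandom}: it behaves as if $\xi_2$ were
redrawn in every replication (Theorem~\ref{T-avg}). The covariance between
$\xi_1$ and $\xi_2$, which drives the scalar theory, plays no role. Coverage
tends to one if $s^2+\tau^2>1$ and to zero if $s^2+\tau^2<1$
(Theorem~\ref{T-phase}). In particular the standard bootstrap is conservative,
however large the bias. The bootstrap variance needed for exact inference is
\[
\Var(\xi_1-\xi_2)\ \text{ at one point},\qquad
\Var(\xi_1)-\Var(\xi_2)\ \text{ for a band}.
\]
We call the second choice \emph{deflation}. If the whole covariance function is
deflated, the bootstrap is consistent (Corollary~\ref{C-exact}). In kernel
regression it suffices to multiply the bootstrap errors by one constant. The
p-value then has limiting cdf $u^{1/\gamma}$, where $\gamma$ depends only on the
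kernel, and can be prepivoted (Theorem~\ref{T-np}).

Two further results describe the limits of the phenomenon. Without any condition
on the bias, a prepivoting map of the CGNZ type controls the non-coverage of the
band up to a factor of two (Theorem~\ref{T-univ}). Also, deflation requires
$\tau<1$, and for $\tau>1$ we give an example in which every valid band around
the estimator is at least $\tau$ times too wide (Theorem~\ref{T-lower}).

Existing bands for kernel regression remove the bias or estimate it more
precisely. Neumann and Polzehl (1998) undersmooth. H\"ardle and Marron (1991) and
Eubank and Speckman (1993) use a second, larger bandwidth. Robust bias correction
(Calonico, Cattaneo, and Farrell, 2018; Cheng and Chen, 2019) works with one
bandwidth, but raises the standard deviation by a factor of $1.44$ for the
Epanechnikov kernel. The closest work is Cavaliere, Gon\c{c}alves, Nielsen, and
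Zanelli (2026), who use prepivoting to lower that factor to $1.19$ for pointwise
intervals. Our exact band uses one bandwidth and has factor $1$ at the
MSE-optimal rate. Hall and Horowitz (2013) also average the same-bandwidth
bootstrap over $x$, but their target is pointwise coverage at most points. To our
knowledge, the validity of the uncorrected simultaneous band has not been
established before.

Some of the ideas have precedents in other settings. If $B_n=0$, coverage of at
least the nominal level follows from the inequality of Anderson (1955), whose
symmetry requirement fails once there is bias. Theorem~\ref{T-avg} is a
noise-sensitivity property of Gaussian maxima, in the spirit of Chatterjee
(2014). Matching the dispersion of an ensemble of estimates to that of its
target goes back at least to Louis (1984).

Section~\ref{S-ex} introduces the examples. Section~\ref{S-gen} develops the
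general theory, Section~\ref{S-ex2} applies it, and Section~\ref{S-conc}
concludes. Appendix~\ref{A-gauss} proves the Gaussian lemmas, and
Appendix~\ref{A-ex} gives the proofs for the examples.

\subsection*{Notation}

We write $\|f\|:=\sup_{x\in\X_n}|f(x)|$, and $\|\cdot\|_2$ is the norm of
$L^2(\mathbb R)$. The standard normal density and cdf are $\phi$ and $\Phi$, and
$\bar\Phi:=1-\Phi$. Equality in distribution is denoted by $\sim$, the positive
semidefinite order by $\preceq$, and bootstrap probability by $P^*$. The symbols
$o_p$ and $O_p$ refer to the joint law of the data and the bootstrap draws.
Constants $C$ do not depend on $n$ and may change from line to line.

\section{Examples}\label{S-ex}

Both examples are taken from CGNZ, with the scalar target replaced by a growing
family of targets.

\subsection{Nonparametric regression}

\noindent\textsc{Setup}. Let $y_i=\beta(x_i)+\varepsilon_i$ with $x_i=i/n$ and
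i.i.d.$(0,\sigma^2)$ errors. For a symmetric probability density $K$, put
$\hat\beta_h(x):=(nh)^{-1}\sum_iK((x_i-x)/h)y_i$. We want a band for $\beta$ on
a fixed interval $\X=[x_L,x_U]\subset(0,1)$. With $v:=\sigma\|K\|_2$, let
$T_n:=(nh)^{1/2}(\hat\beta_h-\beta)/v$. Its leading bias is
\begin{equation}\label{npbias}
B_n(x):=(nh^5)^{1/2}\,\frac{\beta''(x)}{2v}\int u^2K(u)\,du .
\end{equation}

\noindent\textsc{Bootstrap}. Draw $y_i^*=\hat\beta_h(x_i)+s\hat\sigma e_i$ with
i.i.d.\ $N(0,1)$ variables $e_i$, and recompute the estimator with the same $h$.
Set $T_n^*:=(nh)^{1/2}(\hat\beta_h^*-\hat\beta_h)/v$. The unknown $v$ cancels from
p-values and bands. The scheme of CGNZ is $s=1$. Here
\[
\tau=\|K*K-K\|_2/\|K\|_2,\qquad m=\|2K-K*K\|_2/\|K\|_2 .
\]
The Fourier transform of $K$ is less than one away from the origin, so $m>1$ by
Plancherel's theorem. The standard equal-tailed pointwise interval therefore
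undercovers for every such kernel.

\subsection{Ridge regression}

\noindent\textsc{Setup}. Let $y=X\theta+\varepsilon$, where $X$ is a nonrandom
$n\times J$ matrix. Put $S:=X'X/n$ and $\tilde S:=S+c_0I$ for a fixed $c_0>0$.
The ridge estimator is $\tilde\theta:=\tilde S^{-1}X'y/n$. Let $V$ be the diagonal
matrix of standard deviations of $n^{1/2}\tilde\theta$. Then
$T_n:=n^{1/2}V^{-1}(\tilde\theta-\theta)$ has bias
$B_n:=-c_0n^{1/2}V^{-1}\tilde S^{-1}\theta$. If the coefficients are of order
$n^{-1/2}$, no coordinate of $B_n$ can be estimated consistently.

\smallskip\noindent\textsc{Bootstrap}. Let $\hat\theta$ and $\hat\sigma^2$ be the
least squares estimates. Keep $X$ fixed and draw $y^*=X\hat\theta+\hat\sigma e$
with $e\sim N(0,\Omega)$. Set $T_n^*:=n^{1/2}V^{-1}(\tilde\theta^*-\hat\theta)$.
The standard choice is $\Omega=I$. If $S=I$, then $\tau=c_0$ and $m=1+c_0$.

\section{General results}\label{S-gen}

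\subsection{Framework and the limit of the bootstrap distribution}

The set $\X_n$ is finite or a compact interval, and all processes have continuous
paths. Define
\[
\hat L_n(t):=P^*(\|T_n^*\|\le t),\qquad \hat q_n:=\hat L_n^{-1},\qquad
\hat p_n:=\hat L_n(\|T_n\|).
\]
The band of nominal level $u\in(0,1)$ covers all targets if and only if
$\|T_n\|\le\hat q_n(u)$. This holds in particular when $\hat p_n<u$.

We partition $\X_n$ into $J_n$ \emph{cells}, such as single coefficients or
intervals of length $h$. Let $\|f\|_j$ be the supremum of $|f|$ over cell $j$,
and put $a_n:=1+(2\log J_n)^{1/2}$. A centered Gaussian process $\eta$, which may
depend on $n$, is called \emph{regular} if, for a constant $C_0$ free of $n$:
\begin{itemize}
\item[(a)] its variance is constant on each cell and is at least $1/C_0$;
\item[(b)] $E\|\eta\|_j\le C_0$ for all $j$;
\item[(c)] $\Var(\sum_jY_j)\le C_0\sum_j\Var(Y_j)$ whenever each $Y_j$ is a finite
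linear combination of values of $\eta$ on cell $j$.
\end{itemize}
Condition (b) also bounds the variances from above. Condition (c) holds under
finite-range dependence, and for vectors with well-conditioned covariance
matrices. A sum of two independent regular processes is regular.

\begin{condition}\label{A1}
There are a nonrandom function $B_n$ and regular processes $\xi_1,\xi_2,\xi^*$,
with variances $1,\tau_j^2,s_j^2$ on cell $j$, such that
\[
\|T_n-B_n-\xi_1\|+\|T_n^*-B_n-\xi_2-\xi^*\|=o_p(1/a_n).
\]
The bootstrap draws and $\xi^*$ are jointly independent of the data and
$(\xi_1,\xi_2)$.
\end{condition}

\begin{condition}\label{A2}
$\|B_n+\xi_1\|-\|B_n\|\to_p\infty$.
\end{condition}

Assumption~\ref{A1} is a uniform version of the Gaussian conditions of CGNZ,
with no restriction on the joint law of $\xi_1$ and $\xi_2$.
Assumption~\ref{A2} says that many cells compete for the largest error. It puts
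no bound on the size of $B_n$; see Remark~\ref{R-suff}.

Write $b_j:=\|B_n\|_j$ and $\kappa_j^2:=s_j^2+\tau_j^2$. The next lemma collects
the Gaussian estimates we use.

\begin{lemma}\label{L-basic}
Let $\eta$ be regular with standard deviation $\sigma_j$ on cell $j$, and let
$\pi_j^\eta(t):=P(\|B_n+\eta\|_j>t)$. For a constant $C$ depending only on $C_0$:
\begin{itemize}
\item[(i)] $\bar\Phi((t-b_j)/\sigma_j)\le\pi_j^\eta(t)\le
\exp\{-(t-b_j-C)_+^2/(2\sigma_j^2)\}$;
\item[(ii)] $1-\sum_j\pi_j^\eta(t)\le P(\|B_n+\eta\|\le t)\le
\exp\{-\sum_j\pi_j^\eta(t)/C\}$;
\item[(iii)] the cdf of $\|B_n+\eta\|$ is Lipschitz with constant $Ca_n$.
\end{itemize}
\end{lemma}

\begin{remark}\label{R-suff}
By (i) and (ii), Assumption~\ref{A2} holds if there are $N_n\to\infty$ cells with
$b_j\ge\|B_n\|-c(2\log N_n)^{1/2}$, for a fixed $c<1$. This covers every bounded
bias when $J_n\to\infty$. It also covers a bias of any size that is within a
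constant of its maximum on a growing number of cells.
\end{remark}

Part (i) lets us compare two regular processes $\eta$ and $\eta'$. Since
$\bar\Phi(y)\ge\phi(y+1)$ for $y\ge0$, we have, for $t\ge b_j$ and $w\ge0$,
\begin{equation}\label{compare}
\frac{t'-b_j-C}{\sigma_j'}\ge\frac{t-b_j}{\sigma_j}+1+w
\quad\Longrightarrow\quad
\pi_j^{\eta'}(t')\le3e^{-w^2/2}\,\pi_j^\eta(t).
\end{equation}

We need three distribution functions:
\begin{gather*}
L_n(t):=P(\|B_n+\xi_1\|\le t),\\
\tilde L_n(t):=P(\|B_n+\xi_2+\xi^*\|\le t\mid\xi_2),\qquad
\bar L_n(t):=E\tilde L_n(t).
\end{gather*}
By Assumption~\ref{A1} and Markov's inequality, there is a nonrandom
$\delta_n=o(1/a_n)$ such that, uniformly in $t$,
\begin{equation}\label{sandwich}
\tilde L_n(t-\delta_n)-o_p(1)\le\hat L_n(t)\le\tilde L_n(t+\delta_n)+o_p(1).
\end{equation}
Assumption~\ref{A1} and Lemma~\ref{L-basic}(iii) also give
\begin{equation}\label{uncond}
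\sup_t|P(\|T_n\|\le t)-L_n(t)|\to0,\qquad \sup_t|E\hat L_n(t)-\bar L_n(t)|\to0 .
\end{equation}
Thus $q_n(u):=L_n^{-1}(u)$ is the critical value of an oracle who knows the law
of $T_n$. The \emph{oracle band} is the band around the same estimator with this
critical value.

\begin{theorem}\label{T-avg}
Let Assumptions~\ref{A1} and~\ref{A2} hold with $\kappa_j\ge1$ for all $j$. Then
$\sup_t|\hat L_n(t)-\bar L_n(t)|\to_p0$.
\end{theorem}

\pf{Proof} Put $\eta:=\xi_2+\xi^*$.

\emph{Step 1: location of the quantiles.} Fix $r,w\ge0$. Apply (\ref{compare})
with $\eta'=\xi_1$, $t=\|B_n\|+r$, and $t'=t+C+1+w$. Assumption~\ref{A2} and
Lemma~\ref{L-basic}(ii) give $\liminf\sum_j\pi_j^{\xi_1}(t')\ge1$, and hence
$\liminf\sum_j\pi_j^\eta(t)\ge e^{w^2/2}/3$. As $w$ is arbitrary,
$\bar L_n(\|B_n\|+r)\to0$. Now fix $u\in(0,1)$ and let $t:=\bar L_n^{-1}(u)$. By
what we have just shown, and by Lemma~\ref{L-basic}(ii),
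\begin{equation}\label{step1}
t-\|B_n\|\to\infty,\qquad \sum_j\pi_j^\eta(t)\le C\log(1/u).
\end{equation}

\emph{Step 2: a variance bound.} Suppose first that $\X_n$ is finite and $\xi^*$
is nonsingular. Then $\tilde L_n(t)$ is a smooth function of the vector $\xi_2$.
Let $g_j$ be the sum of the absolute values of its partial derivatives over cell
$j$. The Gaussian Poincar\'e inequality and property (c) of $\xi_2$ give
\[
\Var\tilde L_n(t)\le C_0\sum_j\tau_j^2\,Eg_j^2 .
\]
Let $A_j:=\{\|B_n+\eta\|_j>t\}$ and $Y_j:=s_j^{-1}(1+\|\xi^*\|_j/s_j)$.
Lemma~\ref{L-grad}, applied to the standardized $\xi^*$, shows that
$g_j\le E(Y_j\mathbb I_{A_j}\mid\xi_2)$.

Let primes denote the same objects with $\xi^*$ replaced by an independent copy
and $\xi_2$ unchanged. Each moment of $Y_j$ is uniformly bounded, by (a), (b), and
Gaussian concentration. H\"older's inequality therefore gives, for any
$\epsilon\in(0,1)$,
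\[
Eg_j^2\le E(Y_jY_j'\mathbb I_{A_j\cap A_j'})\le C_\epsilon P(A_j\cap A_j')^{1-\epsilon}.
\]
On $A_j\cap A_j'$ we have $\|\eta\|_j+\|\eta'\|_j>2(t-b_j)$. The left side has
bounded mean. It is the supremum of the Gaussian variables
$\pm\eta(x)\pm\eta'(x')$ over $x,x'$ in cell $j$, and their variances are at most
$2\kappa_j^2+2\tau_j^2$. By the Borell--TIS inequality,
\[
P(A_j\cap A_j')\le\exp\{-(t-b_j-C)_+^2/(\kappa_j^2+\tau_j^2)\}.
\]
The ratio $(\kappa_j^2+\tau_j^2)/(2\kappa_j^2)=1-s_j^2/(2\kappa_j^2)$ is bounded
away from one. For a small enough fixed $\epsilon$ we obtain
\begin{equation}\label{varbound}
\Var\tilde L_n(t)\le C\sum_j\exp\{-(1+\epsilon)(t-b_j-C)_+^2/(2\kappa_j^2)\}.
\end{equation}
The constants do not depend on the number of points in the cells. Hence
(\ref{varbound}) extends to singular $\xi^*$, by adding vanishing independent
noise, and then to an interval, by taking increasing finite subsets with dense
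union. In both limits the conditional cdfs converge at $t$, since the limiting
cdf is continuous by Lemma~\ref{L-basic}(iii).

\emph{Step 3: conclusion.} By (\ref{step1}), the $j$th term of (\ref{varbound}) is
$o(\bar\Phi((t-b_j)/\kappa_j))$, uniformly in $j$. Lemma~\ref{L-basic}(i) and
(\ref{step1}) then give $\Var\tilde L_n(t)\to0$. Thus
$\tilde L_n(\bar L_n^{-1}(u))\to_pu$ for every $u$, and monotonicity gives
$\sup_t|\tilde L_n(t)-\bar L_n(t)|\to_p0$. The result follows from
(\ref{sandwich}) and Lemma~\ref{L-basic}(iii).\eop

The proof shows why $\xi_2$ averages out. Two bootstrap replications share the
same $\xi_2$, but they rarely exceed the critical value in the same cell. Each
replication therefore meets a fresh part of $\xi_2$.

\subsection{Validity of the standard bootstrap}

\begin{theorem}\label{T-phase}
Let Assumption~\ref{A1} hold and fix $u\in(0,1)$.
\begin{itemize}
\item[(i)] If Assumption~\ref{A2} holds and $\liminf\min_j\kappa_j>1$, then
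$P(\|T_n\|\le\hat q_n(u))\to1$.
\item[(ii)] If Assumption~\ref{A2} holds and $\limsup\max_j\kappa_j<1$, then
$P(\|T_n\|\le\hat q_n(u))\to0$.
\item[(iii)] For any $B_n$, $\hat q_n(u)\le\bar\kappa\,q_n(1/2)+O_p(1)$, where
$\bar\kappa:=\max\{1,\max_j\kappa_j\}$.
\end{itemize}
\end{theorem}

\pf{Proof} Let $\eta:=\xi_2+\xi^*$. For (i) and (ii), fix $u'\in(0,1)$ and put
$t:=q_n(u')$. Assumption~\ref{A2} gives $\min_j(t-b_j)\to\infty$, and
Lemma~\ref{L-basic}(ii) gives
\[
1-u'\le\sum_j\pi_j^{\xi_1}(t)\le C\log(1/u').
\]

In case (i), (\ref{compare}) applies to all $j$ with $\eta'=\xi_1$, $t'=t$, and
some $w=w_n\to\infty$. Hence $\sum_j\pi_j^\eta(t)\to\infty$ and $\bar L_n(t)\to0$.
By (\ref{uncond}), $\hat L_n(t)\to_p0$, so $\hat q_n(u)>t$ with probability tending
to one. The coverage is thus at least $u'-o(1)$. Let $u'\uparrow1$.

In case (ii), exchange the roles of the two processes. Then
$\sum_j\pi_j^\eta(t)\to0$ and $\hat L_n(t)\to_p1$, so the coverage is at most
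$u'+o(1)$. Let $u'\downarrow0$.

For (iii), put $t:=q_n(1/2)$. Since $L_n(t)\le\Phi(t-\|B_n\|)$, we have
$t\ge\|B_n\|$. Let $t':=\bar\kappa(t+1+w)+C$. Then
$(t'-b_j-C)/\kappa_j\ge t-b_j+1+w$, and (\ref{compare}) gives
\[
1-\bar L_n(t')\le3e^{-w^2/2}\sum_j\pi_j^{\xi_1}(t)\le Ce^{-w^2/2}.
\]
By (\ref{uncond}) and Markov's inequality,
$\limsup P(\hat q_n(u)>t')\le Ce^{-w^2/2}/(1-u)$.\eop

The standard bootstrap has $\kappa_j^2=1+\tau_j^2$, so it falls under (i). Under
Assumption~\ref{A2}, $q_n(1/2)\to\infty$. Part (iii) then shows that, for
$u\ge1/2$, the standard band is asymptotically at most
$(1+\max_j\tau_j^2)^{1/2}$ times as wide as the oracle band.

\subsection{Exact bands by deflation}

\begin{corollary}\label{C-exact}
Let Assumptions~\ref{A1} and~\ref{A2} hold with $s_j^2=1-\tau_j^2$. Suppose that,
for some $\gamma>0$,
\begin{equation}\label{power}
\bar L_n(q_n(u))\to u^\gamma\quad\text{for all }u\in(0,1).
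\end{equation}
Then $\hat p_n^{1/\gamma}\to_dU_{[0,1]}$ and
$P(\|T_n\|\le\hat q_n(u^\gamma))\to u$ for all $u\in(0,1)$. If the covariance
functions satisfy $\Cov(\xi^*)=\Cov(\xi_1)-\Cov(\xi_2)$, then (\ref{power}) holds
with $\gamma=1$.
\end{corollary}

\pf{Proof} Theorem~\ref{T-avg}, (\ref{power}), and monotonicity give
$\sup_t|\hat L_n(t)-L_n(t)^\gamma|\to_p0$. By Lemma~\ref{L-basic}(iii),
$L_n(\|T_n\|)=L_n(\|B_n+\xi_1\|)+o_p(1)$, and the leading term is uniform. This
proves the first claim. Next, for every small $\epsilon>0$,
$q_n(u-\epsilon)\le\hat q_n(u^\gamma)\le q_n(u+\epsilon)$ with probability tending
to one. The coverage statement follows from (\ref{uncond}). Finally, matching
covariances give $\xi_2+\xi^*\sim\xi_1$, so that $\bar L_n=L_n$.\eop

\subsection{Prepivoting without conditions on the bias}

If the bias at one coordinate dominates all others, the supremum reduces to a
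scalar statistic and the undercoverage found by CGNZ returns. The next result
protects against this case and all intermediate ones.

\begin{theorem}\label{T-univ}
Let Assumption~\ref{A1} hold with $\xi^*\sim\xi_1$ and
$\Cov(\xi_2)\preceq\rho^2\Cov(\xi_1)$ for a constant $\rho$. Then, for every
sequence $B_n$ and every $z>0$,
\[
\liminf P\big\{\|T_n\|\le\hat q_n\big(\Phi((1+\rho)z)\big)\big\}\ge1-2\bar\Phi(z).
\]
\end{theorem}

\pf{Proof} Fix $z'\in(0,z)$ and put $t:=q_n(\Phi(z'))$. We claim that
\begin{equation}\label{ehr}
P\{\tilde L_n(t)>\Phi((1+\rho)z')\}\le\bar\Phi(z').
\end{equation}
Let $\X_n$ be finite and $A:=\Cov(\xi_1)^{1/2}$. We can write $\xi_2=AY$, where $Y$
is centered Gaussian with $\Cov(Y)\preceq\rho^2I$. For $Z\sim N(0,I)$ define
\[
g(y):=\Phi^{-1}\big(P(\|B_n+A(y+Z)\|\le t)\big).
\]
The probability is the Gaussian measure of a translate of a convex set, so $g$ is
concave by the inequality of Ehrhard (1983). It is $1$-Lipschitz by the
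Neyman--Pearson lemma for a Gaussian shift. Hence
\[
\Phi^{-1}(\tilde L_n(t))=g(Y)\le g(0)+\nabla g(0)'Y .
\]
Here $g(0)=z'$, and the last term is centered normal with variance at most
$\rho^2$. This proves (\ref{ehr}). For an interval, apply the argument to
increasing finite subsets with dense union. Their conditional cdfs are at least
$\tilde L_n(t)$, and their values $g(0)$ decrease to $z'$.

By (\ref{uncond}), (\ref{ehr}), and Lemma~\ref{L-basic}(iii), the events
$\|T_n\|\le t-\delta_n$ and $\tilde L_n(t)\le\Phi((1+\rho)z')$ hold together with
probability at least $1-2\bar\Phi(z')-o(1)$. When they do, (\ref{sandwich}) gives
$\hat p_n\le\Phi((1+\rho)z')+o_p(1)$. Let $z'\uparrow z$.\eop

This is the prepivoting map of CGNZ with $1+\rho$ in place of $m$. It changes
only the nominal level, so the width bound in Theorem~\ref{T-phase}(iii) still
applies.

\section{Examples continued}\label{S-ex2}

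\subsection{Nonparametric regression}

\renewcommand{\thecondition}{NP}
\begin{condition}\label{ANP}
(i)~$K$ is a symmetric Lipschitz density, supported on $[-1,1]$ and nonincreasing
on $[0,\infty)$. (ii)~$E|\varepsilon_i|^k<\infty$ for some $k>2$, and
$(\hat\sigma-\sigma)\log n\to_p0$. (iii)~$\beta$, which may depend on $n$, lies in
a fixed ball of the H\"older space $C^{2,\nu}[0,1]$, where $0<\nu\le1$.
(iv)~$n^{2/k}\log n=o(nh)$ and $nh^{5+2\nu}\log n\to0$.
\end{condition}

The variance estimator based on first differences satisfies (ii). If $k>5/2$,
condition (iv) allows the MSE-optimal rate $n^{-1/5}$ and the sup-norm-optimal
rate $(\log n/n)^{1/5}$. With three bounded derivatives, as in CGNZ, it allows $h$
almost as large as $n^{-1/7}$. The bias then exceeds the standard deviation by a
power of $n$.

\begin{lemma}\label{L-np}
Under Assumption~\ref{ANP}, Assumptions~\ref{A1} and~\ref{A2} hold for every
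$s>0$, with $s_j=s$ and $\tau_j=\tau\in(0,1)$. If $s^2=1-\tau^2$, then
(\ref{power}) holds with
\[
\gamma^2:=1-\tau^2+\|(K*K-K)'\|_2^2/\|K'\|_2^2 .
\]
\end{lemma}

Let $\hat c_n(u)$ be the bootstrap $u$-quantile of
$\|\hat\beta_h^*-\hat\beta_h\|$. Combining Lemma~\ref{L-np} with
Theorem~\ref{T-phase} and Corollary~\ref{C-exact} gives the following.

\begin{theorem}\label{T-np}
Let Assumption~\ref{ANP} hold and let $\alpha\in(0,1/2]$.
\begin{itemize}
\item[(i)] If $s=1$, the band $\hat\beta_h\pm\hat c_n(1-\alpha)$ covers $\beta$ on
$\X$ with probability tending to one. Its width is at most
$(1+\tau^2)^{1/2}+o_p(1)$ times that of the oracle band.
\item[(ii)] If $s=(1-\tau^2)^{1/2}$, then $\hat p_n$ has limiting cdf
$H(u)=u^{1/\gamma}$. The band $\hat\beta_h\pm\hat c_n((1-\alpha)^\gamma)$ covers
$\beta$ on $\X$ with probability tending to $1-\alpha$.
\end{itemize}
\end{theorem}

Because $\beta$ may depend on $n$, both coverage statements are uniform over the
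H\"older ball. Table~\ref{tab} gives the constants. For an exact 95\% band with
the Epanechnikov kernel, one multiplies the bootstrap errors by $0.964$ and uses
the 94.3\% bootstrap quantile.

\begin{table}[ht]
\centering
\caption{Kernel constants, and limiting widths relative to the oracle band at
$h\asymp n^{-1/5}$}\label{tab}
\smallskip
\begin{tabular}{lccc|cccc}\hline
Kernel&$\tau^2$&$(1-\tau^2)^{1/2}$&$\gamma$&Deflated&Standard&$T_n-\hat B_n$&RBC\\\hline
Epanechnikov&0.071&0.964&1.147&1&1.035&1.19&1.44\\
Triangular&0.069&0.965&1.124&1&1.034&1.19&1.41\\\hline
\end{tabular}
\end{table}

The last two columns refer to bands around bias-corrected estimators with the
same bandwidth. The first uses the correction implicit in pointwise prepivoting.
The second uses robust bias correction, with the variances in Table~2 of
Cavaliere et al.\ (2026). For bounded bias, Lemma~\ref{L-basic} shows that each
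critical value is $(1+o(1))(2\log(1/h))^{1/2}$ times the relevant standard
deviation, which yields the entries. These limits are approached at a logarithmic
rate. The oracle band includes an allowance for bias, so a corrected band can be
narrower in a given sample or at a larger bandwidth.

\begin{remark}
For $\nu=1$, the upper limit on $h$ is sharp up to the logarithm. Take
$\beta(x)=x^3$ and $s=1$, with $h\to0$ and $nh^7\to\infty$. The Taylor remainders
in Appendix~\ref{A-np} vanish, so Assumption~\ref{A1} still holds. Now $B_n$ is
positive and linear, and its increment over one bandwidth diverges. Hence
$\|T_n\|=T_n(x_U)+o_p(1)$, and likewise for $T_n^*$. The coverage of the standard
band tends to $\Phi(\Phi^{-1}(1-\alpha)/m)$, the scalar value of CGNZ.
\end{remark}

\subsection{Ridge regression}

\renewcommand{\thecondition}{RE}
\begin{condition}\label{ARE}
$\varepsilon\sim N(0,\sigma^2I)$, $J\to\infty$, $J\le n/2$, and the eigenvalues of
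$S$ lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$.
\end{condition}

\begin{lemma}\label{L-ridge}
Let Assumption~\ref{ARE} hold. (i)~If $\Omega=s^2I$ with $s>0$, then
Assumption~\ref{A1} holds with $\xi^*\sim s\xi_1$, and
$\Cov(\xi_2)\preceq(c_0/\lambda_-)^2\Cov(\xi_1)$. (ii)~If $c_0<\lambda_-$, then
$\Omega=I-c_0^2XS^{-3}X'/n$ is positive definite, and with this choice
Assumption~\ref{A1} holds with $\Cov(\xi^*)=\Cov(\xi_1)-\Cov(\xi_2)$.
\end{lemma}

Under Assumption~\ref{A2}, the standard band is therefore conservative and the
band in (ii) is asymptotically exact. For arbitrary $\theta$,
Theorem~\ref{T-univ} applies with $\rho=c_0/\lambda_-$.

The case $S=I$ shows what is gained. For one coefficient, prepivoting reproduces
the least squares interval, so shrinkage brings no benefit. For $J\to\infty$
coefficients of order $n^{-1/2}$, the exact ridge band is asymptotically only
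$1/(1+c_0)$ times as wide as the least squares band. This case also shows that
$1+\rho$ cannot be reduced in Theorem~\ref{T-univ}. With one very large
coefficient the problem is scalar with $m=1+\rho$, and the non-coverage in that
theorem tends to $\bar\Phi(z)$.

When $S=I$, deflation requires $\tau=c_0<1$. The same threshold applies to every
method of choosing the critical value.

\begin{theorem}\label{T-lower}
Let Assumption~\ref{ARE} hold with $S=I$ and $\sigma$ known. Let $\hat c$ be any
data-dependent, possibly randomized, critical value such that
$\liminf P_\theta(\|T_n\|\le\hat c)\ge1-\alpha$ along every sequence $\theta$
satisfying Assumption~\ref{A2}. Then, at $\theta=0$ and for every
$\epsilon\in(0,1)$,
\[
\liminf P_0\big\{\hat c\ge(1-\epsilon)\max(1,\tau)(2\log J)^{1/2}\big\}\ge1-\alpha .
\]
\end{theorem}

The oracle critical value at $\theta=0$ is $(1+o(1))(2\log J)^{1/2}$. So, for
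bands around $\tilde\theta$, not knowing the bias costs a factor of at least
$\max(1,\tau)$. The bootstrap matches this factor. For $\tau<1$ it does so by
Corollary~\ref{C-exact}. For $\tau\ge1$, Theorem~\ref{T-phase} gives a valid band
with factor $(\tau^2+s^2)^{1/2}$, and $s>0$ can be arbitrarily small.

\section{Concluding remarks}\label{S-conc}

The error with which the bootstrap reproduces a bias has opposite effects on
intervals and on bands. At one point it shifts the bootstrap distribution by a
random amount, and in our examples this causes undercoverage. Across many points
it supplies part of the bootstrap noise. The uncorrected band is then
conservative, and removing an equal amount of simulated noise leads to exact
coverage.

The results are asymptotic, and we have not studied finite-sample accuracy. We
have verified the conditions only for homoskedastic fixed designs and, in the
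ridge example, for Gaussian errors. We do not know the best constant in place of
the factor two in Theorem~\ref{T-univ}.

\section*{References}

\begin{description}\small
\item \textsc{Anderson, T.W.} (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proceedings of the American Mathematical Society} 6, 170--176.
\item \textsc{Beran, R.} (1987). Prepivoting to reduce level error of confidence sets. \emph{Biometrika} 74, 457--468.
\item \textsc{Bickel, P.J., and M.\ Rosenblatt} (1973). On some global measures of the deviations of density function estimates. \emph{Annals of Statistics} 1, 1071--1095.
\item \textsc{Calonico, S., M.D.\ Cattaneo, and M.H.\ Farrell} (2018). On the effect of bias estimation on coverage accuracy in nonparametric inference. \emph{Journal of the American Statistical Association} 113, 767--779.
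\item \textsc{Cavaliere, G., S.\ Gon\c{c}alves, M.\O.\ Nielsen, and E.\ Zanelli} (2024). Bootstrap inference in the presence of bias. \emph{Journal of the American Statistical Association} 119, 2908--2918.
\item \textsc{Cavaliere, G., S.\ Gon\c{c}alves, M.\O.\ Nielsen, and E.\ Zanelli} (2026). Improved inference for nonparametric regression and regression-discontinuity designs. arXiv:2512.00566, version of March 2026.
\item \textsc{Chatterjee, S.} (2014). \emph{Superconcentration and Related Topics}. Springer.
\item \textsc{Chen, W.-K., N.\ Dafnis, and G.\ Paouris} (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Advances in Mathematics} 280, 643--689.
\item \textsc{Cheng, G., and Y.-C.\ Chen} (2019). Nonparametric inference via bootstrapping the debiased estimator. \emph{Electronic Journal of Statistics} 13, 2194--2256.
\item \textsc{Chernozhukov, V., D.\ Chetverikov, and K.\ Kato} (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probability Theory and Related Fields} 162, 47--70.
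\item \textsc{Donoho, D., and J.\ Jin} (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Annals of Statistics} 32, 962--994.
\item \textsc{Ehrhard, A.} (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Mathematica Scandinavica} 53, 281--301.
\item \textsc{Eubank, R.L., and P.L.\ Speckman} (1993). Confidence bands in nonparametric regression. \emph{Journal of the American Statistical Association} 88, 1287--1301.
\item \textsc{Hall, P., and J.\ Horowitz} (2013). A simple bootstrap method for constructing nonparametric confidence bands for functions. \emph{Annals of Statistics} 41, 1892--1921.
\item \textsc{H\"ardle, W., and J.S.\ Marron} (1991). Bootstrap simultaneous error bars for nonparametric regression. \emph{Annals of Statistics} 19, 778--796.
\item \textsc{Ingster, Yu.I.} (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Mathematical Methods of Statistics} 6, 47--69.
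\item \textsc{Koml\'os, J., P.\ Major, and G.\ Tusn\'ady} (1976). An approximation of partial sums of independent RV's, and the sample DF. II. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 34, 33--58.
\item \textsc{Leadbetter, M.R., G.\ Lindgren, and H.\ Rootz\'en} (1983). \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer.
\item \textsc{Louis, T.A.} (1984). Estimating a population of parameter values using Bayes and empirical Bayes methods. \emph{Journal of the American Statistical Association} 79, 393--398.
\item \textsc{Major, P.} (1976). The approximation of partial sums of independent RV's. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 35, 213--220.
\item \textsc{Nazarov, F.} (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1807, 169--187. Springer.
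\item \textsc{Neumann, M.H., and J.\ Polzehl} (1998). Simultaneous bootstrap confidence bands in nonparametric regression. \emph{Journal of Nonparametric Statistics} 9, 307--333.
\item \textsc{von Bahr, B., and C.-G.\ Esseen} (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Annals of Mathematical Statistics} 36, 299--303.
\end{description}

\appendix

\section{Gaussian lemmas}\label{A-gauss}

The first lemma localizes an anti-concentration argument of Nazarov (2003) and
Chernozhukov, Chetverikov, and Kato (2015) to a subset of the coordinates.

\begin{lemma}\label{L-grad}
Let $\zeta$ be a nonsingular centered Gaussian vector with unit variances. For
$l_i<u_i$, let $F:=P(l_i\le\zeta_i\le u_i\text{ for all }i)$. For any set $I$ of
coordinates,
\[
\sum_{i\in I}\Big(\Big|\frac{\partial F}{\partial l_i}\Big|+
\Big|\frac{\partial F}{\partial u_i}\Big|\Big)\le
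E\Big[\big(1+\max_{i\in I}|\zeta_i|\big)\,
\mathbb I_{\{\zeta_i\notin[l_i,u_i]\text{ for some }i\in I\}}\Big].
\]
\end{lemma}

\pf{Proof} List the constraints as $Z_a\le y_a$, where each $Z_a$ is some
$\pm\zeta_i$. Put
\[
G_a(w):=P(Z_b-y_b\le w\text{ for all }b\ne a\mid Z_a=y_a+w).
\]
The regression coefficient of $Z_b$ on $Z_a$ is at most one, so $G_a$ is
nondecreasing. Let $E_a$ be the event that the excess $Z_a-y_a$ is positive and
larger than all other excesses. Ties have probability zero, so
\[
P(E_a)=\int_0^\infty\phi(y_a+w)G_a(w)\,dw\ge\bar\Phi(y_a)G_a(0).
\]
Since $\phi(y)\le(1+y_+)\bar\Phi(y)$, and $Z_a>y_a$ on $E_a$,
\[
\partial F/\partial y_a=\phi(y_a)G_a(0)\le(1+(y_a)_+)P(E_a)\le
E[(1+|Z_a|)\mathbb I_{E_a}].
\]
The events $E_a$ are disjoint. Summing over the constraints that belong to $I$
gives the result.\eop

\pf{Proof of Lemma~\ref{L-basic}} For the lower bound in (i), evaluate the process
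at points where $|B_n|$ approaches $b_j$. The upper bound is the Borell--TIS
inequality for $\|\eta\|_j$.

The lower bound in (ii) is the union bound. For the upper bound we use Theorem~1
of Chen, Dafnis, and Paouris (2015). It states that if centered jointly Gaussian
vectors $Z_1,\dots,Z_J$ have joint covariance at most
$C_0\operatorname{diag}(\Cov(Z_1),\dots,\Cov(Z_J))$, then
\[
E\prod_jf_j(Z_j)\le\prod_j\big(Ef_j(Z_j)^{C_0}\big)^{1/C_0}
\]
for all measurable $f_j\ge0$. The hypothesis is property (c). Taking indicators,
and passing to the limit along finite subsets of $\X_n$, gives
$P(\|B_n+\eta\|\le t)\le\prod_j(1-\pi_j^\eta(t))^{1/C_0}$.

For (iii), let $\X_n$ be finite and $\eta$ nonsingular. Apply Lemma~\ref{L-grad}
to the standardized process with $I=\X_n$. By (a), the density of $\|B_n+\eta\|$
is at most $C(1+E\|\eta\|)$. By (b) and Gaussian concentration,
$E\|\eta\|\le Ca_n$. A Lipschitz bound on a cdf is preserved under weak limits,
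which gives the general case.\eop

\section{Examples with details}\label{A-ex}

\subsection{Nonparametric regression}\label{A-np}

\pf{Proof of Lemma~\ref{L-np}} We use strong approximation followed by blocking,
as in Bickel and Rosenblatt (1973). Cut $\X$ into cells of length $h$, the last
one possibly shorter. Then $a_n=O((\log n)^{1/2})$. Let $\mathcal K$ denote the
smoothing operator, so that $\hat\beta_h=\mathcal Ky$. We have
\begin{align*}
\hat\beta_h-\beta&=(\mathcal K\beta-\beta)+\mathcal K\varepsilon,\\
\hat\beta_h^*-\hat\beta_h&=\mathcal K(\mathcal K\beta-\beta)
+(\mathcal K^2-\mathcal K)\varepsilon+s\hat\sigma\mathcal Ke .
\end{align*}

\emph{Bias terms.} By a Riemann sum approximation and Taylor's theorem,
\[
(nh)^{1/2}(\mathcal K\beta-\beta)/v=B_n+O\big((nh^{5+2\nu})^{1/2}+(nh)^{-1/2}\big)
=B_n+o(1/a_n),
\]
uniformly on a neighborhood of $\X$. On that neighborhood, for every fixed $\ell$,
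\begin{equation}\label{osc}
\sup_{|x-x'|\le\ell h}|B_n(x)-B_n(x')|=O((nh^{5+2\nu})^{1/2})=o(1/a_n).
\end{equation}
The weights of $\mathcal K$ are nonnegative and sum to $1+O(1/(nh))$. Hence
$(nh)^{1/2}\mathcal K(\mathcal K\beta-\beta)/v$ also equals $B_n+o(1/a_n)$,
uniformly on $\X$.

\emph{Noise terms.} By Koml\'os, Major, and Tusn\'ady (1976) and Major (1976), on
an extended probability space there is a Brownian motion $W$ with
$\sup_{r\le n}|\sum_{i\le r}\varepsilon_i-\sigma W(r)|=o_p(n^{1/k})$. Write
$e_i=W^*(i)-W^*(i-1)$ for an independent Brownian motion $W^*$. For a compactly
supported Lipschitz function $f$, define
\[
\xi[f,W](x):=\|K\|_2^{-1}(nh)^{-1/2}\int f\Big(\frac{r/n-x}{h}\Big)\,dW(r),
\]
and put $\xi_1:=\xi[K,W]$, $\xi_2:=\xi[K*K-K,W]$, and $\xi^*:=s\,\xi[K,W^*]$.
Integration by parts shows that, uniformly on $\X$,
\[
v^{-1}(nh)^{-1/2}\sum_if\Big(\frac{x_i-x}{h}\Big)\varepsilon_i
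=\xi[f,W](x)+o_p\big(n^{1/k}(nh)^{-1/2}\big).
\]
The remainder is $o_p(1/a_n)$ by Assumption~\ref{ANP}(iv).

The weight of $\varepsilon_i$ in $\mathcal K^2\varepsilon(x)$ is
$(nh)^{-1}(K*K)((x_i-x)/h)+O((nh)^{-2})$, and it vanishes for $|x_i-x|>2h$. After
scaling, the error in these weights contributes at most
$C(nh)^{-1/2}\max_i|\varepsilon_i|=o_p(1/a_n)$. The bootstrap errors are treated by
the same integration by parts. Replacing $\hat\sigma$ by $\sigma$ costs
$|\hat\sigma/\sigma-1|O_p(a_n)=o_p(1/a_n)$.

As functions of $x/h$, the three processes are stationary, have continuous paths,
and have laws that do not depend on $n$. Their values at distance $4h$ or more
are independent. Grouping the cells by their index modulo five gives (c) with
constant $5$. Also $\tau>0$, because $K*K$ has a larger support than $K$. The
processes are thus regular, and Assumption~\ref{A1} holds.

\emph{Assumption~\ref{A2}.} Fix $\ell$. By (\ref{osc}), $\X$ contains an interval
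of length $\ell h$ on which $B_n$ or $-B_n$ is within $o(1)$ of $\|B_n\|$. So
$\|B_n+\xi_1\|-\|B_n\|$ is at least the maximum of $\xi_1$ or $-\xi_1$ on that
interval, less $o(1)$. The law of this maximum depends only on $\ell$, and it
diverges in probability as $\ell\to\infty$.

\emph{The bound $\tau<1$.} With $K^{*j}$ the $j$-fold convolution,
$(1-\tau^2)\|K\|_2^2=2K^{*3}(0)-K^{*4}(0)$. Convolution preserves symmetric
unimodality, so $K^{*4}(0)\le\sup K^{*3}=K^{*3}(0)$. Hence $\tau<1$.

\emph{Proof of (\ref{power}).} Let $s^2=1-\tau^2$, and let $\eta$ be either
$\xi_1$ or $\xi_2+\xi^*$. Both have unit variance. On the scale $x/h$, the
correlation at lag $d$ is $1-\omega^2d^2/2+o(d^2)$. Here
$\omega=\omega_1:=\|K'\|_2/\|K\|_2$ for $\xi_1$, and $\omega=\gamma\omega_1$ for
$\xi_2+\xi^*$. Both processes have spectral densities, so their correlations are
less than one in absolute value at all nonzero lags. Under these conditions
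Pickands' theorem (Leadbetter, Lindgren, and Rootz\'en, 1983, Theorem~12.2.9)
gives, for an interval $I$ of length $wh$ with $w$ fixed,
\begin{equation}\label{pick}
P(\sup\nolimits_I\eta>r)=(1+o(1))\frac{w\omega}{2\pi}e^{-r^2/2}
\quad\text{as }r\to\infty .
\end{equation}

Fix $u\in(0,1)$ and $\ell>4$, and put $t:=q_n(u)$. Then $t-\|B_n\|\to\infty$. Cut
$\X$ into blocks of length $\ell h$ and a shorter remainder. On block $i$, replace
$B_n$ by its value $B_{n,i}$ at the left endpoint. By (\ref{osc}) and
Lemma~\ref{L-basic}(iii), this changes $P(\|B_n+\eta\|\le t)$ by $o(1)$. Dropping
the remainder changes it by a further $o(1)$.

Let $d_i:=e^{-(t-B_{n,i})^2/2}+e^{-(t+B_{n,i})^2/2}$. Then $d_i\ge e^{-t^2/2}$ and
$\max_id_i\to0$. If $B_{n,i}+\eta$ crosses both $t$ and $-t$ on $I$, then
$\sup_{x,x'\in I}(\eta(x)-\eta(x'))>2t$. These differences have variances bounded
away from $4$, so the probability of this is $o(e^{-t^2/2})$ by Borell--TIS. It
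follows from (\ref{pick}) that, uniformly in $i$,
\[
P(\sup\nolimits_I|B_{n,i}+\eta|>t)=(1+o(1))\frac{w\omega}{2\pi}d_i .
\]
Delete the last $4h$ of each block. The shortened blocks are independent, and the
deleted pieces are controlled by the union bound. With
$\Lambda_n^\eta:=(\ell-4)\omega\sum_id_i/(2\pi)$, we obtain
\[
-\frac{5\Lambda_n^\eta}{\ell-4}-o(1)\le
P(\|B_n+\eta\|\le t)-e^{-(1+o(1))\Lambda_n^\eta}\le o(1).
\]
For $\eta=\xi_1$ the probability equals $u$. Hence
$\limsup\Lambda_n^{\xi_1}\le\log(1/u)$ and
$\exp(-\Lambda_n^{\xi_1})=u+O(1/\ell)+o(1)$. For $\eta=\xi_2+\xi^*$ we have
$\Lambda_n^\eta=\gamma\Lambda_n^{\xi_1}$, so
$\bar L_n(t)=\exp(-\gamma\Lambda_n^{\xi_1})+O(1/\ell)+o(1)$. Letting $n\to\infty$
and then $\ell\to\infty$ gives $\bar L_n(t)\to u^\gamma$.\eop

\subsection{Ridge regression}

\pf{Proof of Lemma~\ref{L-ridge}} Take the coordinates as cells. With
$A:=\sigma V^{-1}\tilde S^{-1}$ and $Z:=X'\varepsilon/(\sigma n^{1/2})$, put
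\[
\xi_1:=AZ,\qquad \xi_2:=-c_0AS^{-1}Z,\qquad \xi^*:=AX'e/n^{1/2}.
\]
Direct calculation gives $T_n=B_n+\xi_1$ and
$T_n^*=B_n+\xi_2+(\hat\sigma/\sigma)\xi^*$. The three covariance matrices are
$ASA'$, $c_0^2AS^{-1}A'$, and $A(X'\Omega X/n)A'$. In case (i),
$X'\Omega X/n=s^2S$. In case (ii), $X'\Omega X/n=S-c_0^2S^{-1}$, and the
eigenvalues of $\Omega$ are at least $1-c_0^2/\lambda_-^2>0$. In both cases the
eigenvalues of the three covariance matrices are bounded away from zero and
infinity, which gives regularity. Since $\hat\sigma/\sigma-1=O_p(n^{-1/2})$ and
$\|\xi^*\|=O_p(a_n)$, Assumption~\ref{A1} holds. The covariance inequality in (i)
follows from $S^{-1}\preceq S/\lambda_-^2$.\eop

\pf{Proof of Theorem~\ref{T-lower}} Put $\mu:=n^{1/2}\theta/\sigma$. The statistic
$n^{1/2}\hat\theta/\sigma=\mu+Z$, with $Z\sim N(0,I_J)$, is sufficient, and
$T_n=Z-\tau\mu$. At $\theta=0$, Assumption~\ref{A2} holds and
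$\|T_n\|/(2\log J)^{1/2}\to_p1$. This proves the claim for $\tau\le1$.

For $\tau>1$ we hide a sparse signal below the detection boundary of Ingster
(1997) and Donoho and Jin (2004). Form $N:=\lfloor\log J\rfloor$ disjoint groups
of $G:=\lfloor J/N\rfloor$ coordinates. In each group, independently, choose one
coordinate uniformly at random and give it the value
$\mu_j=r:=(1-\epsilon)(2\log J)^{1/2}$. Set all other coordinates to zero.

Every sequence of such vectors satisfies Assumption~\ref{A2}, by
Remark~\ref{R-suff}. For each of them, $\|T_n\|\ge\tau r$ with probability at least
$1-2^{-N}$. Apply the hypothesis to the sequence of such vectors with the
smallest coverage. It follows that $\hat c\ge\tau r$ has probability at least
$1-\alpha-o(1)$ under the mixture.

It remains to compare the mixture with $P_0$. Under $P_0$, the likelihood ratio of
one group is $R:=G^{-1}\sum_{j=1}^Ge^{rZ_j-r^2/2}$. The inequality of von Bahr and
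Esseen (1965) states that $E|\sum_jY_j|^b\le2\sum_jE|Y_j|^b$ for independent
centered $Y_j$ and $1\le b\le2$. It gives
\[
E_0|R-1|^{1+\epsilon}\le4G^{-\epsilon}e^{\epsilon(1+\epsilon)r^2/2}
\le4G^{-\epsilon}J^{\epsilon(1-\epsilon)}=O(N^\epsilon J^{-\epsilon^2}).
\]
The total variation distance between the mixture and $P_0$ is at most
$N\,E_0|R-1|$, which tends to zero. Hence
$\liminf P_0(\hat c\ge\tau r)\ge1-\alpha$.\eop

\end{document}
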